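# Estimating Local Triadic Coefficients Faster than Wedge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The local clustering and closure coefficients measure how often the paths of length two at a node close into triangles. Sarpe and Gionis studied how to estimate their averages over $k$ buckets of nodes, each within additive error $\varepsilon$. On a graph with $m$ edges their algorithm Triad has worst-case time $\tilde O(m+R^2d_{\max}/\varepsilon^2)$, where $R$ bounds the range of its estimator. Wedge sampling takes $\tilde O(m+k/\varepsilon^2)$ time.

We break the $\varepsilon^{-2}$ rate of both methods. For the closure coefficient, on every graph and every balanced partition, we obtain time $\tilde O(m+m^{1-\gamma}(k/\varepsilon^2)^{\gamma})$. Here $\gamma=2/(5-\omega)<0.762$, and $\omega$ is a matrix multiplication exponent. The same bound holds for the clustering coefficient under a moment condition on the degrees. For coarser accuracy, we estimate closure coefficients on $n$-node graphs with $\tilde O(k\sqrt n/\varepsilon^2)$ queries and prove a matching lower bound. Up to logarithmic factors, our best bound is at most the worst-case bound of Triad on every input.

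## 1 Introduction

Triangles are the simplest sign of cohesion in a network, and many statistics of social and biological data are built on them. The *local clustering coefficient* [2] of a node is the fraction of closed paths among the paths of length two centered at it. The *local closure coefficient* [3] is the same fraction for the paths that start at it. Following Sarpe and Gionis [1], we call both *local triadic coefficients*.

To compare groups of nodes, such as research communities in a coauthorship graph, one averages a coefficient over each group. The algorithm Triad [1] estimates all these averages from a common sample of edges. Wedge sampling [4, 5] instead tests about $\varepsilon^{-2}$ random paths per group.

These methods have two limitations. At high accuracy their worst-case cost grows as $\varepsilon^{-2}$, even after the whole graph has been read. At low accuracy the closure coefficient remains expensive: Triad scans every edge, and wedge sampling scans a whole neighborhood for each path.

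Our main algorithm, Tripod, uses a dichotomy. An edge in few triangles contributes little variance, so a few samples suffice for it. An edge in many triangles probably lies in the neighborhood of one of a few random nodes, and the edges of one neighborhood can be treated together by matrix multiplication.

We make the following contributions, stated precisely in Theorems 8 and 9.

- We lower the exponent of $1/\varepsilon$ from $2$ to $4/(5-\omega)$. This is below $1.523$ by [8], and below $1.456$ by the recent preprint [9]. The result covers the closure coefficient on all graphs with balanced partitions, and the clustering coefficient under a moment condition.
- For arbitrary inputs and both coefficients, we replace the factor $d_{\max}$ in the bound of Triad by a factor of at most $\min\{k,d_{\max}+1\}$. In a range of accuracies we also beat wedge sampling and exact counting simultaneously.
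- We give a sublinear algorithm for average closure coefficients and a matching lower bound. We also show that the $\varepsilon^{-2}$ rate cannot be broken when $k/\varepsilon^2\le m$.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated nodes. A node $v$ has neighborhood $N_v$ and degree $d_v$, and lies in $T_v$ triangles. Put
$$\Gamma_v=\sum_{u\in N_v}d_u,\qquad \rho_v=\Gamma_v/d_v^2 .$$
Thus $\rho_v$ is the mean degree of the neighbors of $v$ divided by the degree of $v$.

**Definition.** A local triadic coefficient is $\psi_v=T_v/w_v$. The clustering coefficient has $w_v=\binom{d_v}{2}$, and the closure coefficient has $w_v=\frac12\sum_{u\in N_v}(d_u-1)$. If $w_v=0$, we set $\psi_v=0$ and omit $v$ from all sums with $w_v$ in a denominator.

**Problem 1** ([1]). The input is $G$, a partition of $V$ into buckets $V_1,\dots,V_k$, a coefficient $\psi$, and $\varepsilon_1,\dots,\varepsilon_k,\eta\in(0,1)$. Let $\Psi_j=|V_j|^{-1}\sum_{v\in V_j}\psi_v$. Return $f_1,\dots,f_k$ such that, with probability at least $1-\eta$, all $k$ intervals $[f_j-\varepsilon_j,f_j+\varepsilon_j]$ contain their $\Psi_j$.

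We write
$$\varepsilon=\min_j\varepsilon_j,\qquad S=\sum_j\varepsilon_j^{-2},\qquad K=\frac{n}{\min_j|V_j|}.$$
A partition is *balanced* if $K=O(k)$.

**The bound of Triad.** Let $z(e)$ be the endpoint of smaller degree of an edge $e$, with ties broken in a fixed way. For a parameter $q\in[0,\frac12]$, Triad computes $R=\max_{j,e}R_j(e)$, where
$$R_j(e)=\frac{m}{|V_j|}\sum_{v\in V_j}\frac{(1-2q)\,\mathbf 1[v\in N_{z(e)}]+q\,d_{z(e)}\mathbf 1[v\in e]}{w_v}. \tag{1}$$
Let $\hat\chi\le\min\{k,d_{\max}+1\}$ be the largest number of buckets that meet a set $N_{z(e)}\cup\{z(e)\}$. The main result of [1] solves Problem 1 with $O(R^2\varepsilon^{-2}(1+\log\hat\chi+\log\frac1\eta))$ sampled edges. Each costs $O(d_{\max})$ time, which gives the bound $\tilde O(m+R^2d_{\max}/\varepsilon^2)$.

**Model.** The graph is stored in sorted adjacency arrays, and each bucket in an array. A *query* returns a degree, the $i$-th neighbor of a node, or whether two nodes are adjacent. Arithmetic and random draws have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m$ and $1/\eta$.

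Fix $\omega\in(2,3)$ such that two $N\times N$ zero-one matrices can be multiplied over the integers in $\tilde O(N^\omega)$ time. One may take $\omega=2.372$ [8], or any $\omega>9/4$ by [9]. No proof depends on the value. Set
$$\theta=\frac{\omega-1}{2},\qquad \gamma=\frac1{2-\theta}=\frac{2}{5-\omega}.$$

We use a standard form of the friendship paradox [10].

**Lemma 1.** Every graph with $n$ nodes, none isolated, has $\sum_v1/\rho_v\le n$.

## 3 Methods

Section 3.1 gives two estimators for intersection sizes. Section 3.2 combines them into Tripod, which Section 3.3 analyzes. Section 3.4 adds two sampling routines. The main theorem is in Section 3.5 and the lower bounds are in Section 3.6. Appendix A contains every proof.

### 3.1 New estimates for intersections

Both estimators take an integer $p\ge1$ and retain each common element with probability $1/p$.

The *probe estimate* handles one pair of sets $X,Y$. Cut the smaller set into blocks of $p$ slots, padding the last block. Inspect one independent uniform slot per block, and return $p$ times the number of inspected elements that lie in $X\cap Y$.

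**Lemma 2.** The probe estimate has mean $|X\cap Y|$ and variance at most $(p-1)|X\cap Y|$. For sorted sets it takes $\tilde O(1+\min\{|X|,|Y|\}/p)$ time.

The *color estimate* handles two families $(X_v)_{v\in P}$ and $(Y_u)_{u\in Q}$ at once. Draw independent uniform colors $c_1(v),c_2(u),c_3(x)\in\mathbb Z_p$ for all $v\in P$, $u\in Q$ and elements $x$. Return
$$Z_{vu}=p\,\bigl|\{x\in X_v\cap Y_u:\ c_1(v)+c_2(u)+c_3(x)=0\}\bigr| .$$

**Lemma 3.** The variables $Z_{vu}$ are pairwise uncorrelated, with mean $|X_v\cap Y_u|$ and variance $(p-1)|X_v\cap Y_u|$. If $|P|,|Q|\le D\le\Lambda$ and every set has at most $\Lambda$ elements, all of them can be computed in expected time
$$\tilde O\bigl(D\Lambda\,(1+(|P|/p)^{\theta})\bigr).$$

The absence of correlation lets errors cancel when we sum over the edges of a node and the nodes of a bucket.

### 3.2 The Tripod algorithm

Tripod receives a graph without isolated nodes, a set $A$ of its nodes, and a target variance $\sigma_v^2>0$ for each $v\in A$. Here and in Theorem 4, all graph quantities refer to this input graph. The running time is governed by
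$$B=\sum_{v\in A}\frac{\Gamma_v(\Gamma_v+d_v^2)}{\sigma_v^2}.$$

**Normalization.** Cap each $\sigma_v^2$ at $\Gamma_v(\Gamma_v+d_v^2)$, recompute $B$, and replace it by $\max\{B,m\}$. This increases $B$ by $O(m)$. If $B\ge m^2$, count all triangles exactly in $O(m^{3/2})$ time [6]. Otherwise $m^{-2}\le\sigma_v^2\le m^{O(1)}$ for every $v\in A$, and we continue.

**Requests.** Let $\prec$ be a total order of the nodes by nondecreasing degree. Write $\langle t\rangle$ for the least power of two that is at least $t$. The nodes fall into at most $L=\lceil\log_2n\rceil+1$ classes $C_D=\{x:\langle d_x\rangle=D\}$. For a given $D$, put
$$X_v=N_v\cap C_D,\qquad Y_u=\{x\in N_u\cap C_D:\ x\prec u\}.$$
A *request* is a triple $e=(v,u,D)$ with $v\in A$, $u\in N_v$, and $X_v,Y_u$ both nonempty. Its value is $t_e=|X_v\cap Y_u|$. Among the requests with first node $v$, a triangle $\{v,u,x\}$ with $x\prec u$ is counted by $(v,u,\langle d_x\rangle)$ alone. Their values therefore sum to $T_v$.

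The *type* of a request is $(D,a,b,\nu)$, where $a=\langle|X_v|\rangle$, $b=\langle d_u\rangle$, and $\nu$ is the largest number $2^i$, $i\in\mathbb Z$, with
$$\nu\le\frac{\sigma_v^2\,d_u}{L\,\Gamma_v}. \tag{2}$$
So $\nu$ is the request's share of the variance. There are $O(\log^4m)$ types. Since $Y_u$ is nonempty, $D\le b$.

> **Algorithm 1: Tripod**
>
> 1. Set $\tau=(m/B)^{1-\gamma}$.
> 2. For each type $(D,a,b,\nu)$:
>    1. Set $\Lambda=\max\{a,b\}$ and $r_0=1/(\tau\Lambda)$.
>    2. Give each $x\in C_D$ an independent uniform rank $r_x\in\{\frac1n,\frac2n,\dots,1\}$.
>    3. For each request of this type, scan the elements of $X_v$ of rank at most $r_0$. Among those in $Y_u$, the one of least rank is the request's *pivot*, with ties broken by $\prec$.
>    4. For each request $e$ without a pivot, let $Z_e$ be its probe estimate with $p=\lceil\nu r_0/2\rceil$.
>    5. For each pivot $z$, let $P_z$ and $Q_z$ be the sets of first and second nodes of its requests. Run the color estimate on $(X_v)_{v\in P_z}$ and $(Y_u)_{u\in Q_z}$ with $p=\lceil\nu r_z/2\rceil$. Set $Z_e=Z_{vu}$ for these requests.
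> 3. For each $v\in A$, return the sum $\hat T_v$ of $Z_e$ over the requests with first node $v$.

Every call uses fresh randomness. The pivot serves two purposes. It confines a batch of requests to one neighborhood, since $P_z,Q_z\subseteq N_z$. Its rank is typically about $1/t_e$, so it also supplies a suitable sampling rate.

### 3.3 Analysis

**Theorem 4.** The outputs $\hat T_v$ are pairwise uncorrelated, with $\mathbb E\hat T_v=T_v$ and $\operatorname{Var}\hat T_v\le\sigma_v^2$. The expected running time of Tripod is $\tilde O(m+m^{1-\gamma}B^\gamma)$.

Next we pass from counts to coefficients. Let $H$ be a subgraph of $G$ without isolated nodes, and let $A\subseteq V(H)$. Primes denote quantities in $H$, while $w_v$ always refers to $G$. Define
$$\Psi_j(H,A)=\frac1{|V_j|}\sum_{v\in V_j\cap A}\frac{T'_v}{w_v},\qquad g_v=\frac{\Gamma'_v(\Gamma'_v+d_v'^{\,2})}{w_v^2},\qquad S(H,A)=\sum_j\frac{\sum_{v\in V_j\cap A}g_v}{\varepsilon_j^2|V_j|}.$$

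**Corollary 5.** The values $\Psi_j(H,A)$ can be estimated with the guarantee of Problem 1 in expected time $\tilde O(m+m^{1-\gamma}S(H,A)^\gamma)$.

### 3.4 Two sampling routines

**Oriented sampling.** Direct each edge $e$ away from $z(e)$, and let $N_z^+$ be the set of out-neighbors of $z$. Define
$$U_{vz}=\min\{d_v-1,\ |N_z^+\setminus\{v\}|\},\qquad U_v=\sum_{z\in N_v}U_{vz},\qquad \mu_j(A)=\frac1{|V_j|}\sum_{v\in V_j\cap A}\frac{U_v}{w_v}.$$
A draw for bucket $j$ picks $v\in V_j\cap A$ with probability proportional to $U_v/w_v$, and then $z\in N_v$ with probability proportional to $U_{vz}$. It picks a uniform element of the smaller of $N_v\setminus\{z\}$ and $N_z^+\setminus\{v\}$. It returns $\mu_j(A)$ if this element lies in both sets, and $0$ otherwise.

**Lemma 6.** The values $\Psi_j(G,A)$ can be estimated with the guarantee of Problem 1 in time $\tilde O(m+\sum_j\mu_j(A)^2/\varepsilon_j^2)$. Moreover, for every $q\in[0,\frac12]$ in (1),
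$$\mu_j(A)\le\frac{2|V_j\cap A|}{|V_j|},\qquad \sum_j\mu_j(V)^2\le4R^2\hat\chi .$$

**Closure sampling without preprocessing.** Given $v$, make up to $d_v$ trials, stopping at the first acceptance. A trial draws a uniform $u\in N_v$ and accepts it with probability $(d_u-1)/n$.

If all trials fail, read the degrees of all neighbors and draw $u$ with probability proportional to $d_u-1$, returning $0$ if these weights all vanish. Once $u$ is chosen, draw a uniform $x\in N_u\setminus\{v\}$ and return $\mathbf 1[x\in N_v]$.

**Lemma 7.** The mean of the output is the closure coefficient of $v$. The expected number of queries is $O(\sqrt{n/\rho_v})$.

### 3.5 Time complexity

**Theorem 8 (main theorem).** Problem 1 can be solved within each of the following expected times.

**(a)** For every input and either coefficient,
$$\tilde O\bigl(m+\min\{S,\ R^2\hat\chi/\varepsilon^2\}\bigr).$$

**(b)** For the closure coefficient on every input,
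$$\tilde O\bigl(m+m^{1-\gamma}(K/\varepsilon^2)^\gamma\bigr).$$
If each node is its own bucket, the time is also $\tilde O(m\,\varepsilon^{-4/(7-\omega)})$.

**(c)** For the clustering coefficient, if for a fixed $\beta\in(0,2]$ the mean of $\rho_v^\beta$ over each bucket is $O(1)$,
$$\tilde O\bigl(m+m^{1-\gamma_\beta}S^{\gamma_\beta}\bigr),\qquad \gamma_\beta=\frac{\gamma(2+\beta)}{2\beta+\gamma(2-\beta)}<1 .$$
In particular $\gamma_2=\gamma$, and this case covers every partition of a regular graph.

**(d)** For every input and either coefficient, put $F_1=m^{1-\gamma}S^\gamma$ and $F_2=m^{2\omega/(\omega+1)}$. If $m\le F_1\le F_2$, the time is
$$\tilde O\bigl(F_1^{\xi}F_2^{1-\xi}\bigr),\qquad \xi=\frac{\omega-2}{2\gamma(\omega+1)+\omega-2}.$$

**(e)** For the closure coefficient on every input, $\tilde O(\sqrt{nkK}/\varepsilon^2)$.

### 3.6 Lower bounds

**Theorem 9.** There is a constant $c>0$ such that the following holds for all $k\ge1$ and $\varepsilon\le c$. Consider Problem 1 with $k$ equal buckets, all $\varepsilon_j=\varepsilon$, and $\eta=1/3$. The worst-case expected number of queries of any algorithm is

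**(i)** $\Omega(k/\varepsilon^2)$ for either coefficient on 2-regular graphs with $\Theta(M)$ edges, for every $M\ge k/\varepsilon^2$;

**(ii)** $\Omega(k\sqrt N/\varepsilon^2)$ for the closure coefficient on graphs with $\Theta(N)$ nodes, for every $N\ge(k/\varepsilon^2)^2$.

Part (ii) matches Theorem 8(e) up to logarithmic factors. Part (i) and Theorem 8(c) locate a threshold on regular graphs. The cost $S$ of wedge sampling is essentially optimal for $S\le m$, and polynomially suboptimal for $S\ge m^{1+\Omega(1)}$.

## 4 Comparison with the state of the art

Numerical exponents in this section take $\omega$ close to $9/4$. The table assumes equal tolerances, so $S=k/\varepsilon^2$, and omits logarithmic factors.

| Setting | Earlier bound | Theorem 8 |
|---|---|---|
| Any input | $m+R^2d_{\max}/\varepsilon^2$ [1] | $m+R^2\hat\chi/\varepsilon^2$ |
| Closure, any graph, balanced, $S\ge m$ | $S$ [1, 5] | $m^{0.272}S^{0.728}$ |
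| Clustering, bucket means of $\rho_v^2$ bounded, $S\ge m$ | $S$ [4, 5] | $m^{0.272}S^{0.728}$ |
| Closure of every node, any graph | $m/\varepsilon$ | $m/\varepsilon^{0.843}$ |
| Closure, any graph, balanced, $S\le\sqrt n$ | $\min\{m,Sd_{\max}\}$ [1] | $S\sqrt n$, tight |

The earlier bound $m/\varepsilon$ comes from listing the triangles at nodes of degree at most $1/\varepsilon$ and sampling wedges at the other nodes.

**Triad.** For constant $k$, part (a) removes the factor $d_{\max}$ from the second term. The comparison is with the worst-case guarantee of Triad. Its adaptive rule may stop earlier on favorable inputs, and interleaving the two algorithms retains that benefit.

**Exact counting.** Listing takes $O(md_{\max})$ time [6], and the algorithm of Alon, Yuster and Zwick [7] takes $\tilde O(F_2)$ time. Our bound $m^{1-\gamma}S^\gamma$ is polynomially below both $S$ and $F_2$ for $m^{1+\Omega(1)}\le S\le m^{1.528}$.

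For example, take a regular graph of degree $n^{1/3}$, one bucket per node, and $\varepsilon=n^{-1/3}$. Listing and wedge sampling both cost $n^{5/3}$, while Tripod costs $\tilde O(n^{1.576})$.

**Arbitrary inputs.** Part (d) is polynomially below both $S$ and $F_2$ for $m^{1.380}\le S\le m^{1.528}$, with no assumption on the graph or partition. This saving is small, about $m^{0.005}$ at best.

## 5 Related work

**Clustering and closure coefficient algorithms.** The closest work is [1], which introduced Problem 1 and adapted wedge sampling [4, 5] to the closure coefficient. Our closure sampler produces the same distribution as that adaptation, usually without scanning the neighborhood. De Lima et al. [11] analyze edge sampling through VC-dimension. Boldrin and Seshadhri [12] estimate clustering coefficients by degree class in a stream.

**Triangle-counting algorithms.** Tětek [13] and Censor-Hillel, Even and Vassilevska Williams [14] combine sampling with matrix multiplication to approximate the global triangle count. Their savings grow with the number of triangles, and accuracy is either constant or an additional polynomial factor. Alman and Vassilevska Williams [15] count triangles faster on prescribed edges of lopsided graphs. We do not use their algorithm.

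**Techniques.** Several ingredients come from earlier work.

- Sampling triangles by random colors is due to Pagh and Tsourakakis [16]. Tětek [13] multiplies about $p^2$ matrices on random $1/p$ fractions of the nodes. Lemma 3 combines these ideas with the heavy/light split of Yuster and Zwick [17].
- Minimum ranks as size estimates and representatives are due to Cohen [18] and Broder [19].
- Extracting dense pieces from graphs with many short cycles appears in [20, 21, 22]. The last two works process such pieces by matrix multiplication.
- Degree orientation and degree thresholds follow [6, 7, 23]. Rejection by degree, and hiding bits in a graph for lower bounds, are standard in sublinear algorithms [24, 25].

What we add is the use of pivots to obtain uncorrelated local estimates, and the accounting in Theorem 4 for arbitrary degrees and variance targets.

## 6 Conclusion

We showed that local triadic coefficients can be estimated faster than the $\varepsilon^{-2}$ rate, and determined the query complexity of average closure coefficients at coarse accuracy. The results are asymptotic, and we have not implemented Tripod.

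Two questions remain. We do not know the best exponent $\gamma$. We also do not obtain $\tilde O(m+m^{1-\gamma}S^\gamma)$ for all inputs. The difficult case is a sparse graph joined to a few hubs, where the neighborhood of a pivot may contain most of the graph.

## Appendix A. Missing proofs

### Proof of Lemma 1

By Cauchy–Schwarz, $1/\rho_v=d_v^2/\Gamma_v\le\sum_{u\in N_v}1/d_u$. In the sum over all $v$, the term $1/d_u$ occurs $d_u$ times. ∎

### Proof of Lemma 2

A block with $t$ common elements contributes $p$ times a Bernoulli variable of mean $t/p$. Its mean is $t$ and its variance is $t(p-t)\le(p-1)t$. The blocks are independent, and each needs one binary search. ∎

### Proof of Lemma 3

*Moments.* For each triple $(v,u,x)$, the event $c_1(v)+c_2(u)+c_3(x)=0$ has probability $1/p$. Given two distinct triples, the first involves a color variable that the second does not. Conditioning on all other colors shows that the two events are independent. Each $Z_{vu}$ is $p$ times a sum of $|X_v\cap Y_u|$ such indicators, and different pairs use disjoint sets of triples. The claims on means, variances and covariances follow.

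*Time.* Let $y=|P|$. In $\tilde O(D\Lambda)$ time, initialize the output table and build the lists
$$P^x=\{v:x\in X_v\},\qquad Q^x=\{u:x\in Y_u\},$$
sorted by color. Set $h=y$ if $y\le p$, and $h=y(y/p)^{\theta-1}$ otherwise. In both cases $h\le y$. Call $x$ *heavy* if $|P^x|>h$, and *light* otherwise.

For each light $x$, enumerate the pairs in $P^x\times Q^x$ that satisfy the color equation. The time is near-linear in the list lengths plus the number of such pairs. The expected total number of pairs is
$$\sum_{x\text{ light}}\frac{|P^x||Q^x|}{p}\le\frac hp\,D\Lambda\le D\Lambda\bigl(1+(y/p)^\theta\bigr).$$

Heavy elements exist only if $y>p$, and there are at most $y\Lambda/h$ of them. For each of the $p^2\le D\Lambda$ color pairs $(i,j)$, take the members of $P$ of color $i$, the heavy elements of color $-i-j$, and the members of $Q$ of color $j$. The product of the two incidence matrices on these sets gives the heavy contribution to the corresponding outputs.

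Compute each product with square blocks of order $\ell=\lceil y/p\rceil$, so that $y\le p\ell\le2y$. The three dimensions are independent random variables, with means at most $y/p$, $y\Lambda/(hp)$ and $D/p$. The expected number of block products per color pair is therefore at most
$$2\Bigl(1+\frac\Lambda h\Bigr)\Bigl(1+\frac Dy\Bigr)\le\frac{8D\Lambda}{hy}.$$
Up to logarithmic factors, the total expected cost is
$$p^2\ell^\omega\frac{D\Lambda}{hy}=O\Bigl(D\Lambda\,\frac yh\,(y/p)^{\omega-2}\Bigr)=O\bigl(D\Lambda(y/p)^\theta\bigr),$$
because $1-\theta+\omega-2=\theta$. ∎

### Proof of Theorem 4

If $B\ge m^2$, exact counting meets the bound because $\gamma>1/2$. Assume $m\le B<m^2$, so $\tau\le1$.

*Moments.* Condition on all ranks. By Lemmas 2 and 3, each $Z_e$ has conditional mean $t_e$, and distinct $Z_e$ are conditionally uncorrelated. These means do not depend on the ranks. Hence the $Z_e$ are also unconditionally unbiased and uncorrelated, and each variance is the expected conditional variance.

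If $t_e=0$ then $Z_e=0$. Otherwise let $r_*$ be the least rank in $X_v\cap Y_u$. The request uses $p=\lceil\nu\min\{r_0,r_*\}/2\rceil$, so $p-1\le\nu r_*/2$. A rank is a uniform variable on $[0,1]$ rounded up to a multiple of $1/n$, and $t_e\le n$. Thus
$$\mathbb Er_*\le\frac1{t_e+1}+\frac1n\le\frac2{t_e},\qquad \operatorname{Var}Z_e\le\frac{\nu t_e}{2}\,\mathbb Er_*\le\nu .$$
By (2),
$$\operatorname{Var}\hat T_v\le L\sum_{u\in N_v}\frac{\sigma_v^2d_u}{L\Gamma_v}=\sigma_v^2 .$$
Different nodes sum over disjoint sets of requests, so their estimates are uncorrelated.

*Time.* It suffices to bound the cost of one type $(D,a,b,\nu)$. It has at most $2m$ requests. Let $P$ be the set of their first nodes, which does not depend on the ranks. The maximality of $\nu$ in (2) and the inequality $d_u>b/2$ give
$$\frac1\nu\le\frac{4L\,\Gamma_v}{b\,\sigma_v^2}\qquad\text{for all }v\in P. \tag{3}$$

*Finding pivots.* Building all sets $X_v,Y_u$ and the sublists of rank at most $r_0$ takes $\tilde O(m)$ time. A request scans at most $ar_0\le1/\tau$ elements in expectation. This step costs $\tilde O(m/\tau)$.

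*Probe estimates.* Using $r_0=1/(\tau\Lambda)$, $a\le2d_v$ and (3),
$$\frac{\min\{a,b\}}{p}\le\frac{2\tau ab}{\nu}\le\frac{16L\tau\,d_v\Gamma_v}{\sigma_v^2}.$$
Each $v$ is the first node of at most $d_v$ requests of this type. By Lemma 2, this step costs $\tilde O(m+\tau B)$.

*Color estimates.* For $z\in C_D$ let $y_z=|N_z\cap P|$. If $z$ is a pivot, then $r_z\le r_0$, $|P_z|\le y_z$, and $|P_z|,|Q_z|\le d_z\le D\le\Lambda$. All sets have at most $\Lambda$ elements. Given the ranks, Lemma 3 bounds the expected cost at $z$ by
$$\tilde O\Bigl(\mathbf 1[r_z\le r_0]\;D\Lambda\Bigl(1+\Bigl(\frac{y_z}{\nu r_z}\Bigr)^{\theta}\Bigr)\Bigr).$$
We have $\Pr[r_z\le r_0]\le r_0$. Since $r^{-\theta}$ is decreasing,
$$\mathbb E\bigl[r_z^{-\theta}\,\mathbf 1[r_z\le r_0]\bigr]\le\int_0^{r_0}r^{-\theta}\,dr=\frac{r_0^{1-\theta}}{1-\theta}.$$
Both inequalities remain true when $r_0>1$. The expected cost of this step is thus
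$$\tilde O\Bigl(\frac1\tau\sum_{z\in C_D}D\Bigl(1+\Bigl(\frac{\tau\Lambda y_z}{\nu}\Bigr)^\theta\Bigr)\Bigr). \tag{4}$$

Every $z\in C_D$ has $D\le2d_z$, so $\sum_zD\le4m$. Double counting gives $\sum_zy_z=\sum_{v\in P}|X_v|$. Hence, by (3),
$$\sum_zD\,\frac{\Lambda y_z}{\nu}\le4L\sum_{v\in P}\frac{\Gamma_v}{\sigma_v^2}\cdot\frac{D|X_v|\Lambda}{b}.$$
If $\Lambda=b$, the last fraction equals $D|X_v|\le2\Gamma_v$. If $\Lambda=a$, it is at most $|X_v|a\le2d_v^2$, because $D\le b$. The whole sum is therefore at most $8LB$. By Hölder's inequality with weights $D$, (4) is
$$\tilde O\bigl(m/\tau+\tau^{\theta-1}m^{1-\theta}B^\theta\bigr).$$

*Total.* Put $s=B/m\ge1$, so that $\tau=s^{\gamma-1}$. Then
$$m/\tau=ms^{1-\gamma}\le ms^\gamma,\qquad \tau B=ms^\gamma,\qquad \tau^{\theta-1}ms^\theta=ms^{1-\gamma(1-\theta)}=ms^\gamma,$$
where the last equality uses $\gamma(2-\theta)=1$. ∎

### Proof of Corollary 5

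Run Tripod on $H$ with $\sigma_v^2=\varepsilon_j^2|V_j|w_v^2/4$ for $v\in V_j\cap A$. Then $B=4S(H,A)$. The estimate $|V_j|^{-1}\sum_{v\in V_j\cap A}\hat T_v/w_v$ is unbiased. Its terms are uncorrelated, so its variance is at most $\varepsilon_j^2/4$.

By Chebyshev's inequality, it errs by $\varepsilon_j$ or more with probability at most $1/4$. The median of $O(\log(2k/\eta))$ independent runs fails with probability at most $\eta/k$. Take a union bound over the buckets. ∎

### Proof of Lemma 6

Every edge inside $N_v$ has exactly one tail, so $T_v=\sum_{z\in N_v}|N_v\cap N_z^+|\le U_v$. A draw that picks $v$ succeeds with probability $T_v/U_v$. Its output therefore has mean $\Psi_j(G,A)$ and variance at most $\mu_j(A)^2/4$.

If $\mu_j(A)=0$, return $0$. Otherwise average $\lceil\mu_j(A)^2/\varepsilon_j^2\rceil$ draws and take medians as above. After computing prefix sums in $O(m)$ time, each draw costs $\tilde O(1)$.

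Since $U_{vz}\le\min\{d_v-1,d_z-1\}$, we have $U_v\le2w_v$ for both coefficients. This proves the first inequality. For the second, note that
$$U_v\le\sum_{z\in N_v}|N_z^+|=|\{e:v\in N_{z(e)}\}|,\qquad U_v\le\sum_{e\ni v}d_{z(e)} .$$
Averaging (1) over the edges gives
$$\frac1m\sum_eR_j(e)\ge(1-q)\mu_j(V)\ge\tfrac12\mu_j(V).$$
Hence $\mu_j(V)\le2R$. For each $e$, at most $\hat\chi$ of the values $R_j(e)$ are nonzero, so $\sum_j\mu_j(V)\le2R\hat\chi$. Multiply these two bounds. ∎

### Proof of Lemma 7

Whether it comes from a trial or from the scan, $u$ is distributed proportionally to $d_u-1$. The path $v,u,x$ is therefore uniform among the $2w_v$ paths of length two from $v$. Exactly $2T_v$ of these are closed.

A trial accepts with probability $\pi=(\Gamma_v-d_v)/(nd_v)$. The scan costs $O(d_v)$ and occurs only after $d_v$ trials. Drawing $x$ takes $O(1)$ expected queries. The expected cost is thus $O(\min\{d_v,1/\pi\})$.

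If $\Gamma_v\ge2d_v$, this minimum is at most $\sqrt{d_v/\pi}\le\sqrt{2n/\rho_v}$. Otherwise $d_v<2/\rho_v$, and $d_v\le\sqrt{nd_v}\le\sqrt{2n/\rho_v}$. ∎

### Proof of Theorem 8

Isolated nodes are dropped from every subgraph below.

**(a)** Apply Lemma 6 with $A=V$.

**(b)** Let $H$ be any subgraph whose nodes have degree at least two in $G$. Then $d'_u\le2(d_u-1)$, so $\Gamma'_v\le4w_v$ and $g_v\le16(1+1/\rho'_v)$. Lemma 1, applied to $H$, gives
$$\sum_{v\in V(H)}g_v\le32\,|V(H)|. \tag{5}$$
Let $H$ be $G$ without its nodes of degree one. It contains every triangle, and $S(H,V(H))\le32K/\varepsilon^2$ by (5). Corollary 5 gives the first bound.

For singleton buckets, set $d_0=\varepsilon^{-2\gamma/(1+\gamma)}=\varepsilon^{-4/(7-\omega)}$. List the triangles that contain a node of degree at most $d_0$ by testing all pairs of its neighbors. This takes $\tilde O(md_0)$ time and gives their exact contribution.

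The other triangles are those of the subgraph $H$ induced by the remaining nodes, of which there are at most $2m/d_0$. By (5) and Corollary 5, their contribution is estimated in time $\tilde O(m+m(d_0\varepsilon^2)^{-\gamma})=\tilde O(md_0)$.

**(c)** If $S\le m$, use (a). Otherwise put
$$s=S/m,\qquad\lambda=s^{(1-\gamma)/(2\beta+\gamma(2-\beta))},\qquad A=\{v:\rho_v\le\lambda\}.$$
Estimate $\Psi_j(G,A)$ by Corollary 5 and $\Psi_j(G,V\setminus A)$ by Lemma 6, each with tolerances $\varepsilon_j/2$ and failure probability $\eta/2$.

For $v\in A$ with $d_v\ge2$ we have $w_v\ge d_v^2/4$, so
$$g_v\le16\rho_v(1+\rho_v)\le32\bigl(1+\lambda^{2-\beta}\rho_v^\beta\bigr).$$
Thus $S(G,A)=O(\lambda^{2-\beta}S)$. Markov's inequality and Lemma 6 give $\mu_j(V\setminus A)=O(\lambda^{-\beta})$. The total time is
$$\tilde O\bigl(m+m(\lambda^{2-\beta}s)^\gamma+m\lambda^{-2\beta}s\bigr),$$
and each of the last two terms equals $ms^{\gamma_\beta}$.

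**(d)** Put $F=F_1^\xi F_2^{1-\xi}$, $d_0=F/m\ge1$ and $\kappa=(F/F_1)^{1/(2\gamma)}\ge1$. Call a node *low* if its degree is at most $d_0$, *high* if its degree exceeds $\kappa d_0$, and *medium* otherwise. List the triangles with a low node in $\tilde O(md_0)=\tilde O(F)$ time, and delete the low nodes.

At most $N=2m/d_0$ nodes remain, and at most $N/\kappa$ are high. If there are high nodes, compute two matrix products of shape at most $(N/\kappa)\times N\times N$. They give, for each high $u$ and each remaining $v$, the numbers $M_{uv}$ and $M'_{uv}$ of medium and of high common neighbors. Among the remaining triangles that contain a high node:

- a high node $u$ lies in $\frac12\sum_v(M_{uv}+M'_{uv})$, summed over its remaining neighbors;
- a medium node $v$ lies in $\sum_u(M_{uv}+\frac12M'_{uv})$, summed over its high neighbors.

Splitting the products into $O(\kappa^2)$ square ones costs $\tilde O(N^\omega\kappa^{2-\omega})$. By the choice of $\xi$,
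$$N^\omega\kappa^{2-\omega}=2^\omega F\,(F_2/F_1)^{\xi(\omega+1)-(1-\xi)(\omega-2)/(2\gamma)}=2^\omega F .$$

The triangles still uncounted are those of the subgraph $H$ induced by the medium nodes. There, both $\Gamma'_v$ and $d_v'^{\,2}$ are at most $\kappa d_0d'_v$. Every medium node has degree at least $\max\{2,d_0\}$ in $G$, so $w_v\ge d_0d'_v/4$ for either coefficient. Hence $g_v\le32\kappa^2$, and Corollary 5 takes $\tilde O(m+\kappa^{2\gamma}F_1)=\tilde O(F)$ time.

**(e)** In each bucket, run the closure sampler on $O(\varepsilon^{-2}\log(2k/\eta))$ independent uniform nodes and average the outputs. Hoeffding's inequality and a union bound give the guarantee.

Let $h_j$ be the mean of $1/\rho_v$ over $V_j$. By Lemma 7 and concavity, a draw in $V_j$ needs $O(\sqrt{nh_j})$ expected queries, each answered in $\tilde O(1)$ time. Lemma 1 gives $\sum_jh_j\le K$, so $\sum_j\sqrt{h_j}\le\sqrt{kK}$. ∎

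### Proof of Theorem 9

Let $b=\lfloor c_0/\varepsilon^2\rfloor$ for a small constant $c_0\le1$. Draw $kb$ independent strings in $\{0,1\}^d$. Each is zero with probability $1/2$, and otherwise has a single $1$ in a uniform position.

We build a graph from gadgets of equal size. Each string controls the same number of gadgets, and each bucket consists of the gadgets of $b$ strings. Both constructions have two properties:

- Every query can be answered by reading at most one bit.
- The mean coefficient of a gadget takes one of two fixed values, at least $1/20$ apart, according to whether its string is zero.

*Gadgets for (i).* Take $d=1$, and let the number of gadgets be a multiple of $kb$ in $[M,2M]$. According to its bit, a gadget is a 6-cycle or two disjoint triangles. Both coefficients are $0$ in the first case and $1$ in the second.

*Gadgets for (ii).* Let $d\in[\sqrt N,2\sqrt N]$ be a multiple of $kb$, and take $d$ gadgets. Each consists of a $d$-clique $J$, an independent set $I$ of size $d$, nodes $\ell_1,\dots,\ell_d$, hubs $h_1,\dots,h_d$, and $d$ filler nodes. So $n=5d^2$.

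Every hub is adjacent to all $d^2$ fillers of the graph. If bit $i$ is $0$, join $\ell_i$ to all of $J$ and $h_i$ to all of $I$. If it is $1$, exchange their roles. No degree depends on the bits. Giving $\ell_i$ and $h_i$ consecutive labels makes each adjacency-array entry and each adjacency test depend on at most one bit.

Let $x\in\{0,1\}$ be the number of ones in the gadget's string. A node of $J$ has closure coefficient
$$\frac{(d-1)(3d-2)}{(d-1)(3d-2)+xd^2},$$
which is $1$ for $x=0$ and at most $3/4$ for $x=1$. A node $\ell_i$ joined to $J$ has coefficient $1/2$, and a hub joined to $J$ has a fixed smaller coefficient. No other node lies in a triangle. The sum over the $5d$ nodes of the gadget is therefore $3d/2$ for $x=0$, and a fixed value at most $5d/4$ for $x=1$.

*The lower bound.* Suppose an algorithm reads $Q\le dkb/24$ bits in expectation. Call a string *exposed* if the algorithm has read a $1$ in it, or more than $d/2$ of its bits.

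After $i<d$ zeros have been read in a string, a new bit is $1$ with probability $1/(2d-i)\le1/d$. The expected number of exposed strings is thus at most $Q/d+2Q/d\le kb/8$. By Markov's inequality, with probability at least $3/4$ at most $kb/2$ strings are exposed. In that case some bucket has at least $b/2$ unexposed strings.

Condition on the algorithm's randomness, on such a transcript, and on all exposed strings. The unexposed strings remain independent. One in which $i\le d/2$ zeros were read is nonzero with probability $(d-i)/(2d-i)\in[\frac13,\frac12]$.

A Bernoulli variable with such a mean has a characteristic function of modulus at most $(1-\frac89\sin^2(t/2))^{1/2}$. By Fourier inversion, the number of nonzero strings in the chosen bucket takes any given value with probability $O(1/\sqrt b)$.

This number determines the bucket average, and changing it by one moves the average by at least $1/(20b)$. So the algorithm's answer is correct for at most $40\varepsilon b+1$ values. Its conditional success probability is $O(\varepsilon\sqrt b+1/\sqrt b)$, which is at most $1/3$ if we first choose $c_0$ and then $c$ small enough. The overall success probability is at most $\frac14+\frac13<\frac23$.

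Hence a correct algorithm needs $Q=\Omega(dkb)$ queries in expectation, which proves both parts. ∎
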